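# Many Chatterjee Correlations: Asymptotic Independence, Sharp Rates, and Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$ Chatterjee rank correlations computed from one sample of size $n$, when the vector of sorting variables is independent of the vector of instruments. Let $\rho_n$ be the largest probability that two observations adjacent in one ordering are also adjacent in another. Feng and Lee (2025) show that the correlations are asymptotically independent if $K$ is fixed and $\rho_n\to0$. We prove that their joint law is within $C\rho_n\log K$ of the product of its marginals, uniformly over rectangles. The constant is absolute, the instruments may be arbitrarily dependent, and a matching lower bound shows that the rate is optimal. If the sorting variables have pairwise copula densities bounded in $L^2$, the error is $O(n^{-1}\log K)$. Independence then holds for $\log K=o(n)$, although normality requires $\log K=o(n^{1/3})$. A box confidence set with distribution-free critical values is asymptotically exact throughout the larger range.

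## 1 Introduction

Inverting tests of independence is a useful way to obtain confidence sets in structural models. With many equations, however, it requires the joint distribution of many test statistics. This paper bounds, at the optimal rate, how far that distribution is from a product when each test uses the coefficient of Chatterjee (2021).

Our starting point is Theorem 3.1 of Feng and Lee (2025), henceforth FL. Their demand model has $K$ goods, each with an unobservable $W_k$ and an instrument $Z_k$. They show that the coefficients $\xi_n(W_k,Z_k)$ are asymptotically independent and normal when an overlap probability $\rho_n$ tends to zero. Their theorem holds $K$ fixed and gives no rate, while their simulations include 100 goods with 200 observations.

We prove that the independence approximation has error at most $C\rho_n\log K$ for all $n$ and $K$. The bound depends on the unobservables only through their bivariate distributions and does not depend on the instruments. With a single instrument and equal overlaps, the same expression is also a lower bound. For equicorrelated normal unobservables and one instrument, for example, asymptotic independence holds if and only if $\log K=o(n)$. FL's theorem follows as a special case, now with a rate.

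Two lines of research are related. The first concerns several Chatterjee coefficients. Zhang (2023) treats the two coefficients of one independent pair. Xia, Cao, Du and Dai (2024) and Dong, Han and Yao (2025) treat the matrix of coefficients of mutually independent variables. Olivares, Olma and Wilhelm (2026) bootstrap the maximum of $K$ coefficients with a common sorting variable, under conditions that imply $\log K=o(n^{1/9})$. Their setting has $\rho_n=1$ and complements ours.

The second line concerns Gaussian approximation. Liu, Shao and Xu (2026) prove a moderate deviation theorem for one Chatterjee coefficient, up to $n^{1/6}$ standard deviations. For sums of bounded independent vectors, Chernozhukov, Chetverikov, Kato and Koike (2026) obtain the sharp worst-case rate $(\log^3K/n)^{1/2}$ over rectangles. Our bound cannot be obtained through a Gaussian approximation, since it tends to zero in a range where that approximation fails.

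We instead factorize the joint Laplace transform, adapting several known ideas. Matrix scaling (Sinkhorn, 1964) is used for permanents by McCullagh (2014) and Pal (2024). Our subgraph expansion resembles the loop series of Chertkov and Chernyak (2006), and Barvinok and Soberón (2016) prove that partition functions of this kind have no zeros near the origin. We also use the saddlepoint method (Daniels, 1954) and a second-difference argument akin to the decoupling of Costello, Tao and Vu (2006). The main additional step is to control every cycle in the union of the orderings by the pairwise quantity $\rho_n$.

Section 2 gives the assumptions. Section 3 states the main results, Section 4 applies them to confidence sets, and Section 5 concludes. All proofs are in the Appendix.

## 2 Chatterjee's Coefficients and the Overlap of Orderings

Let $n\ge3$ and $K\ge2$. Both $K$ and the distribution of the data may depend on $n$.

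**Assumption 1.** The vectors $(W_{1,i},\dots,W_{K,i},Z_{1,i},\dots,Z_{K,i})$, $i=1,\dots,n$, are i.i.d.

**Assumption 2.** i) Each $W_k$ and each $Z_k$ has a continuous distribution function. ii) $(W_1,\dots,W_K)$ is independent of $(Z_1,\dots,Z_K)$.

*Remark 2.1.* The instruments may coincide. Discrete variables are covered if their ties are broken at random, because the resulting ranks are those of a continuous randomized probability transform. We do not treat Chatterjee's tie-corrected formula.

Let $\pi_k(i)$ be the rank of $W_{k,i}$ and $R_{k,i}$ the rank of $Z_{k,i}$. The pairs adjacent in the $k$-th ordering form a path
$$E_k=\{\{i,j\}:|\pi_k(i)-\pi_k(j)|=1\}.$$
Chatterjee's coefficient is
$$\xi_n^{(k)}=\xi_n(W_k,Z_k)=1-\frac{3}{n^2-1}\sum_{\{i,j\}\in E_k}|R_{k,i}-R_{k,j}|.$$
Write $\boldsymbol\xi_n=(\xi_n^{(1)},\dots,\xi_n^{(K)})$. The ranks read along $E_k$ form a uniform random permutation. Hence every coordinate has the same distribution function $F_n$, which depends only on $n$.

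Define the overlaps
$$\rho_{kl}=\Pr\big(\{1,2\}\in E_l\mid\{1,2\}\in E_k\big)=\frac{\mathbb E|E_k\cap E_l|}{n-1},\qquad \rho_n=\max_{k\ne l}\rho_{kl}.$$
Since $\Pr(\{1,2\}\in E_k)=2/n$, independent $W_k$ and $W_l$ have $\rho_{kl}=2/n$. For fixed $K$, FL's Assumption 3 says that $\rho_n\to0$.

**Proposition 2.1.** *Under Assumptions 1 and 2, the following hold for $k\neq l$.*

i) *$\rho_{kl}\ge1/(2e^2n)$.*

ii) *If $(W_k,W_l)$ has a copula density $f$, then $\rho_{kl}\le18e^4\|f\|_2^2/n$.*

iii) *If $f$ is continuous on $(0,1)^2$ and does not depend on $n$, then $\liminf_n n\rho_{kl}\ge2\|f\|_2^2$.*

**Example 2.1.** A normal copula with correlation $\varrho$ has $\|f\|_2^2=1/(1-\varrho^2)$. Thus $\rho_n\asymp1/n$ for jointly normal unobservables whose correlations are bounded away from $\pm1$. Their covariance matrix may be singular.

## 3 The Joint Distribution of Many Coefficients

### 3.1 Asymptotic Independence

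For random vectors $Y,Y'$, let $d(Y,Y')=\sup_A|\Pr(Y\in A)-\Pr(Y'\in A)|$, where $A$ ranges over products of intervals. Let $Y^*$ have independent coordinates and the same marginals as $Y$. Put
$$\Delta_n=d(\boldsymbol\xi_n,\boldsymbol\xi_n^*).$$

**Theorem 3.1.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2,*
$$\Delta_n\le C\rho_n\log K.$$

The condition $\rho_n\log K\to0$ resembles that of Berman (1964) for Gaussian maxima, with overlap in place of correlation. In Example 2.1, the error is $O(1/n)$ for fixed $K$ and vanishes whenever $\log K=o(n)$. The next theorem shows that neither factor in the bound can be improved.

**Theorem 3.2.** *For every $\varepsilon>0$ there are $c_\varepsilon>0$ and $n_\varepsilon$ with the following property. Suppose that Assumptions 1 and 2 hold, $n\ge n_\varepsilon$, $Z_1=\dots=Z_K$, and $\rho_{kl}=\rho_n\ge(2+\varepsilon)/n$ for all $k\ne l$. Then*
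$$\Delta_n\ge c_\varepsilon\min\{1,\rho_n\log K\}.$$

Some separation from $2/n$ is needed, since mutually independent unobservables give $\Delta_n=0$.

**Example 3.1.** Take one instrument and equicorrelated normal unobservables with fixed correlation $\varrho\in(0,1)$. Proposition 2.1 and the two theorems give, for large $n$ and all $K$,
$$\Delta_n\asymp\min\{1,n^{-1}\log K\},$$
with constants depending on $\varrho$. For each $n$, the overlap is continuous in $\varrho\in[0,1]$ and runs from $2/n$ to $1$. Every overlap allowed in Theorem 3.2 therefore occurs in this family.

### 3.2 Normal Approximation

Let $z_u$ be the $u$-quantile of the standard normal distribution, and fix $\alpha\in(0,1)$.

**Corollary 3.1.** *Let Assumptions 1 and 2 hold.*

i) *For an absolute constant $C$,*
$$d\Big(\sqrt{n/0.4}\,\boldsymbol\xi_n,\ \mathcal N(\mathbf 0,I_K)\Big)\le C\Big(\rho_n\log K+\sqrt{\log^3K/n}\Big).$$

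ii) *If $\rho_n\log K\to0$ and $\log^3K/n\to\zeta\in[0,\infty]$, then*
$$\Pr\Big(\max_k\sqrt{n/0.4}\,\xi_n^{(k)}\le z_{(1-\alpha)^{1/K}}\Big)\to(1-\alpha)^{\exp(2\sqrt{5\zeta}/21)},$$
*where the limit is $0$ for $\zeta=\infty$.*

For fixed $K$, part i) gives FL's Theorem 3.1. Part ii) is the familiar effect of marginal skewness on maxima. We record it to show that normality fails long before independence does.

## 4 A Confidence Set for Many Goods

In FL's model, prices $P_k$ and quantities $Y_k$ satisfy $W_k=P_k-\theta_k/Y_k$ with $\theta_k\in\Theta_k$. The probability in Corollary 3.1-ii) is the coverage of their box confidence set, so that coverage can tend to zero. The remedy is to use the exact marginal quantile
$$c_{n,K}=\min\{x:F_n(x)\ge(1-\alpha)^{1/K}\},$$
which depends only on $(n,K,\alpha)$. Define
$$CS(1-\alpha)=\prod_{k=1}^K\big\{\theta\in\Theta_k:\xi_n(P_k-\theta/Y_k,Z_k)\le c_{n,K}\big\}.$$

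**Corollary 4.1.** *Under Assumptions 1 and 2, for an absolute constant $C$,*
$$\big|\Pr(\boldsymbol\theta\in CS(1-\alpha))-(1-\alpha)\big|\le C\rho_n\log K.$$

Welfare bounds obtained by optimizing over this set therefore have coverage at least $1-\alpha-C\rho_n\log K$.

## 5 Conclusion

The dependence among $K$ Chatterjee coefficients is at most of order $\rho_n\log K$, and this order is attained. For regular copulas, the box construction remains valid up to $\log K=o(n)$ once exact marginal quantiles replace normal ones. We have not optimized the constants. An analogous bound for FL's intersection with an estimator-based confidence set remains to be found.

## Appendix A: Proofs

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\rho=\rho_n$ and $[n]=\{1,\dots,n\}$. For a vector, $|\cdot|$ is the maximum norm. In Sections A.1–A.3, $J\subset[K]$ has at most $m$ elements.

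### A.1 Cycles and Proof of Proposition 2.1

Let $V_{k,i}=F_{W_k}(W_{k,i})$ and
$$\Pi_{kl}(a,b)=n\Pr(\lceil nV_{k,1}\rceil=a,\ \lceil nV_{l,1}\rceil=b),\qquad a,b\in[n].$$
This matrix is doubly stochastic, so its operator norm is $1$. Let $\chi_{kl}\geq1$ be its squared Frobenius norm.

Observations 1 and 2 fall in the same cell of the $n\times n$ grid with probability $\chi_{kl}/n^2$. They are then adjacent in both orderings if no other observation falls in the row or column of that cell. This has probability at least $(1-2/n)^{n-2}\ge e^{-2}$. Hence
$$1\le\chi_{kl}\le2e^2n\rho_{kl}.\tag{A.1}$$

Let $\mathcal G_J$ be the multigraph on $[n]$ that contains the edges of $E_k$, with color $k$, for each $k\in J$. Two parallel edges count as a cycle of length two. Every cycle uses at least two colors. Define
$$\Xi_J(y)=\sum_{\mathcal C}y^{\text{total length of }\mathcal C},$$
where $\mathcal C$ ranges over families of vertex-disjoint cycles, including the empty family.

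**Lemma A.1.** *If $0\le y\le cm^{-2}$, then $\mathbb E\,\Xi_J(y)\le\exp(Cm^4n\rho y^2)$.*

*Proof.* Assume $|J|\ge2$, since otherwise $\Xi_J=1$. Specify a family of vertex-disjoint colored cycles with $v$ vertices, hence $v$ edges, and condition on the observations at these vertices. For an edge $e=\{i,j\}$ of color $k$, let $I_e$ be the open interval between $V_{k,i}$ and $V_{k,j}$.

If the family is present, intervals of the same color are disjoint, and the other $n-v$ observations avoid them. Some color has total length at least $m^{-1}\sum_e|I_e|$. The conditional probability of presence is therefore at most $e^v\prod_e\exp(-n|I_e|/m)$.

Let $\Gamma(a,b)=e^{-|a-b|/m}$. This symmetric matrix has row sums at most $3m$, so its operator norm is at most $3m$. Moreover,
$$\exp(-n|I_e|/m)\le e\,\Gamma(\lceil nV_{k,i}\rceil,\lceil nV_{k,j}\rceil).$$
Different cycles involve independent observations. For a cycle with colors $k_1,\dots,k_\ell$, the expected product of the $\Gamma$ factors is
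$$n^{-\ell}\operatorname{tr}\big(\Pi_{k_\ell k_1}\Gamma\,\Pi_{k_1k_2}\Gamma\cdots\Pi_{k_{\ell-1}k_\ell}\Gamma\big).$$
The color changes at least twice around the cycle. Bound the two corresponding $\Pi$ factors in Frobenius norm and all other factors in operator norm. With $\chi=\max_{k\ne l\in J}\chi_{kl}$, a family with lengths $\ell_1,\dots,\ell_j$ is thus present with probability at most
$$\prod_{a=1}^j\chi\,(3e^2m/n)^{\ell_a}.\tag{A.2}$$
There are at most $(nm)^\ell$ possible cycles of length $\ell$. Summing over unordered families gives
$$\mathbb E\,\Xi_J(y)\le\exp\Big\{\chi\sum_{\ell\ge2}(3e^2m^2y)^\ell\Big\}.$$
Now apply (A.1). ∎

*Proof of Proposition 2.1.* Part i) is (A.1). For ii), take one cycle of length two and $m=2$ in (A.2). This gives $2\rho_{kl}/n\le36e^4\chi_{kl}/n^2$, and $\chi_{kl}\le\|f\|_2^2$ by Cauchy–Schwarz on each cell. For iii), conditioning on observations 1 and 2 gives
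$$2n\rho_{kl}\ge\int_{(0,1)^2}\int_{\mathbb R^2}f(x)f(x+w/n)\big(1-\|w\|_1/n\big)_+^{n-2}\,dw\,dx,$$
where $f=0$ outside the unit square. By Fatou's lemma, the lower limit is at least $4\|f\|_2^2$. ∎

### A.2 The Joint Laplace Transform

Put $h(a,b)=(n+1)/(3n)-|a-b|/n$ and
$$S_k=\sum_{\{i,j\}\in E_k}h(R_{k,i},R_{k,j})=\frac{n^2-1}{3n}\,\xi_n^{(k)},\qquad M_J(\lambda)=\mathbb E\exp\Big(\sum_{k\in J}\lambda_kS_k\Big).$$
Then $|h|\le1$, $|S_k|\le n$ and $\mathbb ES_k=0$.

Let $\sigma$ be a uniform permutation of $[n]$, independent of the data. By Assumptions 1 and 2, replacing every $R_{k,i}$ by $R_{k,\sigma(i)}$ preserves the joint law of the $S_k$. We make this replacement in this subsection, and write $\mathbb E_\sigma$ for expectation given the data.

**Lemma A.2.** *For complex $|\lambda|<1/100$ there are analytic functions $u_\lambda(a)$, $a\in[n]$, with $|u_\lambda(a)-1|\le4|\lambda|$, such that*
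$$B_\lambda(a,b)=u_\lambda(a)e^{\lambda h(a,b)}u_\lambda(b)-1$$
*has zero row sums and $|B_\lambda(a,b)|\le C|\lambda|$.*

*Proof.* Write $u=1+f$, let $\bar f$ be the average of $f$, and let $\mathcal Dg(a)=n^{-1}\sum_b(e^{\lambda h(a,b)}-1)g(b)$. The row sums vanish exactly when
$$f+\bar f=-f\bar f-(1+f)\mathcal D(1+f).$$
In the maximum norm, $\|\mathcal D\|\le2|\lambda|$. The inverse of $f\mapsto f+\bar f$ is $g\mapsto g-\bar g/2$, which has norm at most $3/2$. The resulting fixed-point map preserves the ball $|f|\le4|\lambda|$ and has Lipschitz constant below $1/2$ there. Its iterates from zero are analytic in $\lambda$ and converge uniformly. ∎

Define the bounded analytic function $\psi(\lambda)=-2n^{-1}\sum_a\log u_\lambda(a)$.

**Lemma A.3.** *For $\lambda\in\mathbb C^J$ with $|\lambda|\le cm^{-4}$,*
$$\Big|M_J(\lambda)e^{-n\sum_k\psi(\lambda_k)}-1\Big|\le\exp\big(Cm^3|\lambda|+Cm^8n\rho|\lambda|^2\big)-1.$$
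*If $|J|=1$, the left side is at most $C|\lambda|$.*

*Proof.* Add to $\mathcal G_J$ a loop of color $k$ at each end of the path $E_k$. Each vertex then meets at most $2m$ edges. For an edge $e$ of color $k$, set
$$b_e=B_{\lambda_k}(R_{k,\sigma(i)},R_{k,\sigma(j)})\ \text{ if }e=\{i,j\},\qquad b_e=u_{\lambda_k}(R_{k,\sigma(i)})-1\ \text{ if $e$ is a loop at }i.$$
Each $u_{\lambda_k}(a)$ occurs exactly twice in $\prod_e(1+b_e)$. Therefore
$$\exp\Big\{\sum_k\big(\lambda_kS_k-n\psi(\lambda_k)\big)\Big\}=\prod_e(1+b_e)=\sum_H\prod_{e\in H}b_e,\tag{A.3}$$
where $H$ ranges over sets of edges. Let $\beta=C|\lambda|$ bound all $|b_e|$.

*Step 1: one subgraph.* Suppose $H\neq\emptyset$ touches $v$ vertices and has $\tau$ components that are trees, that is, have no cycle or loop. The restriction of $\sigma$ to these vertices is a uniform injection $x$. The number of injections is $n(n-1)\cdots(n-v+1)\ge(n/e)^v$. We use the identity
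$$1\{x\text{ is injective}\}=\det\big(1\{x_i=x_j\}\big)=\sum_\omega\operatorname{sgn}(\omega)\,1\{x\circ\omega=x\},$$
where $\omega$ ranges over permutations of the $v$ vertices. Multiply by $\prod_{e\in H}b_e$ and sum over $x\in[n]^v$.

If $\omega$ fixes a leaf of a tree component, the sum over that leaf's label vanishes by Lemma A.2. Every other $\omega$ moves at least $2\tau$ vertices, so its number of cycles satisfies $v-\operatorname{cyc}(\omega)\ge\tau$. Such an $\omega$ contributes at most $\beta^{|H|}n^{\operatorname{cyc}(\omega)}$. Also,
$$\sum_{\omega:\,v-\operatorname{cyc}(\omega)\ge\tau}n^{\operatorname{cyc}(\omega)-v}\le\Big(\frac vn\Big)^\tau\sum_\omega v^{\operatorname{cyc}(\omega)-v}=\Big(\frac vn\Big)^\tau\prod_{j<v}\Big(1+\frac jv\Big)\le\Big(\frac vn\Big)^\tau2^v.$$
Using $v^\tau\le\tau!\,e^v$ and $v\le2|H|$, we obtain
$$\Big|\mathbb E_\sigma\prod_{e\in H}b_e\Big|\le w^{|H|}\,\frac{\tau!}{n^\tau},\qquad w=4e^4\beta.\tag{A.4}$$

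*Step 2: summation.* A connected set of $j$ edges touching a given vertex is traced by a closed walk of length $2j$ from that vertex. There are thus at most $(2m)^{2j}$ such sets. Put $y=8m^2w\le1/2$, and give each $H$ the weight $w^{|H|}$.

The total weight of all trees is at most $n\sum_{j\ge1}(y/2)^j\le ny$. Unordered collections of $\tau$ trees therefore have weight at most $(ny)^\tau/\tau!$.

In each remaining component choose a cycle or a loop. These choices are vertex-disjoint. The connected sets containing a given cycle of length $\ell$ have weight at most $\sum_{j\ge\ell}(y/2)^j\le y^\ell$. The same holds, with $\ell=1$, for each of the at most $2m$ loops. Hence (A.4) gives
$$\sum_{H\ne\emptyset}\Big|\mathbb E_\sigma\prod_{e\in H}b_e\Big|\le\frac{(1+y)^{2m}}{1-y}\,\Xi_J(y)-1.$$
Take expectations in (A.3) and apply Lemma A.1. If $|J|=1$, use $m=1$ and $\Xi_J=1$. ∎

**Lemma A.4.** *There is an absolute $c_1>0$ such that, if $m^4\rho\le c_1$, $s,t\in\mathbb R^J$, $|s|\le c_1m^{-5}$ and $|t|\le n$, then*
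$$|M_J(s+\mathrm it)|\le3M_J(s)\exp\big(-cn\min\{1,|t|^2\}/m^4\big).$$

*Proof.* By (A.1), $n/m$ is large when $c_1$ is small. The constants $c$ below do not depend on $c_1$. Choose $k$ with $|t_k|=|t|$.

*Step 1: unshared edges.* Suppose more than half of the edges of $E_k$ belong to another $E_l$, $l\in J$. Taking alternate edges of the path yields at least $(n-1)/4$ vertex-disjoint cycles of length two. Then $\Xi_J(y)\ge(1+y^2)^{(n-1)/4}$. By Markov's inequality and Lemma A.1 with $y=cm^{-2}$, this event has probability at most $e^{-cn/m^4}$.

Outside this event, put $N=\lfloor n/(100m)\rfloor$. Choose $N$ disjoint quadruples $(i,j,i',j')$ such that the only edges of $\mathcal G_J$ among the $4N$ vertices are the $N$ edges $\{i,j\}$, each of color $k$. This can be done greedily, choosing the edges first. Indeed, each chosen vertex excludes at most $3m$ vertices and $6m$ edges of $E_k$, and $12mN<(n-1)/2$.

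*Step 2: switching.* In each quadruple, exchange $\sigma(i)$ with $\sigma(i')$, and $\sigma(j)$ with $\sigma(j')$, according to independent fair coins. This preserves the law of $\sigma$. Given the data and the original $\sigma$, the expectation of $e^{(s+\mathrm it)\cdot S}$ over the coins is a constant times a product over quadruples.

Each factor averages four complex numbers. Their moduli lie in $[e^{-1},e]$, because a quadruple meets at most $8m$ edges. Only the edge $\{i,j\}$ depends on both coins. The alternating sum of the four phases is therefore $-t_kD/n$, where
$$D=|a-b|-|a'-b|-|a-b'|+|a'-b'|$$
and $a,b,a',b'$ are the values of $R_{k,\sigma(\cdot)}$ at $i,j,i',j'$.

Let $\|\cdot\|$ denote distance to $2\pi\mathbb Z$. For probability weights $\mu_r$ and phases $\phi_r$,
$$1-\Big|\sum_r\mu_re^{\mathrm i\phi_r}\Big|^2=\sum_{r,r'}\mu_r\mu_{r'}\big(1-\cos(\phi_r-\phi_{r'})\big).$$
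It follows that the modulus of each factor is at most $1-c\|t_kD/n\|^2$ times its value at $t=0$.

*Step 3: good quadruples.* Take five consecutive blocks of $\lfloor n/5\rfloor$ integers in $[n]$. If $a,b,a',b'$ lie in blocks $1,2,4,5$ respectively, then $|t_kD/n|=\vartheta(a'-b)$ with $\vartheta=2|t|/n\le2$. Call the quadruple good if, in addition,
$$\|\vartheta(a'-b)\|\ge\min\{1,|t|\}/100.$$
For $|t|\le1$ this is automatic, since $2|t|/5\le\vartheta(a'-b)\le2$. For $|t|>1$ and given $b$, the number of $a'$ in block 4 that violate it is at most
$$(\vartheta n/30+2)(0.02/\vartheta+1)\le n/10.$$
The first factor counts nearby multiples of $2\pi$, and the second counts the values of $a'$ near each multiple.

Given the data, reveal the $4N\le n/25$ ranks in order. They are sampled without replacement, and each has at least $n/20$ admissible unused values. Thus each quadruple is good with conditional probability at least $20^{-4}$. By comparison with a binomial variable, at least $cN$ quadruples are good except with probability $e^{-cN}$.

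The two exceptional events contribute at most $2e^{mn|s|-cn/m^4}$ to $|M_J(s+\mathrm it)|$. Their complement contributes at most $M_J(s)\exp(-cn\min\{1,|t|^2\}/m)$. Since $M_J(s)\ge1$ by Jensen's inequality, the lemma follows for small $c_1$. ∎

### A.3 Densities of the Smoothed Statistics

Let $G_1,\dots,G_K$ be independent standard normals, independent of the data. Set
$$T_k=S_k/\sqrt n,\qquad X_k=T_k+n^{-5/4}G_k.$$
The Laplace transform of $(X_k)_{k\in J}$ is
$$L_J(z)=M_J(z/\sqrt n)\exp\Big(n^{-5/2}\sum_kz_k^2/2\Big).$$
Write $L$ and $p$ for the transform and density of one coordinate.

Let $r_m=c_2m^{-5}\rho^{-1/2}$, where $c_2$ is a small absolute constant. By (A.1), $r_m/\sqrt n\le4c_2m^{-5}$. If $r_m\ge1$, then
$$L(z_k)\ne0,\qquad|L_J(z)|\le2\prod_{k\in J}|L(z_k)|\qquad(|z|\le r_m),\tag{A.5}$$
$$|L_J(s+\mathrm it)|\le CL_J(s)\exp(-c|t|^{1/3}/m^4)\qquad(|s|\le r_m,\ t\in\mathbb R^J).\tag{A.6}$$
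Here (A.5) follows from both parts of Lemma A.3. For $|t|\le n^{3/2}$, (A.6) follows from Lemma A.4 and $\min\{n,|t|^2\}\ge|t|^{1/3}-1$. For larger $|t|$, it follows from the Gaussian factor, since $n^{-5/2}|t|^2\ge|t|^{1/3}$.

Put $\kappa_2=2/45$ and $\kappa_3=4/945$. Let $\varphi$ be the centered normal density with variance $\nu_n=\kappa_2(1-n^{-2})^2$. Note that $T_k=\sqrt{\nu_n}\sqrt{n/0.4}\,\xi_n^{(k)}$.

**Lemma A.5.** *For $n\ge C$ and $|x|\le c\sqrt n$ there is a real $s(x)$, with the sign of $x$ and $|s(x)|\asymp|x|$, such that:*

i) *$p(x)\asymp L(s(x))e^{-s(x)x}$, and $ce^{-Cx^2}\le p(x)\le Ce^{-cx^2}$;*

ii) *$p(y)\le Cp(x)e^{-s(x)(y-x)}$ for all $y$, and $p(y)\ge cp(x)$ if $|y-x|\le1/(1+|x|)$;*

iii) $\displaystyle\log\frac{p(x)}{\varphi(x)}=\frac{\kappa_3x^3}{6\kappa_2^3\sqrt n}+O\Big(\frac{1+|x|}{\sqrt n}+\frac{x^4}n\Big).$

*Proof.* We first compute derivatives of $\psi$. Let $\langle\cdot\rangle$ denote the average over $[n]^2$, and put $g_\lambda=\partial_\lambda\log(1+B_\lambda)$. The matrix $(1+B_\lambda)g_\lambda=\partial_\lambda B_\lambda$ has zero row and column sums. Both $g_\lambda-h$ and $\partial_\lambda g_\lambda$ have the form $f(a)+f(b)$. Hence
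$$\psi'=\langle(1+B_\lambda)h\rangle,\qquad\psi''=\langle(1+B_\lambda)g_\lambda^2\rangle,\qquad\psi'''=\langle(1+B_\lambda)g_\lambda^3\rangle.$$
The matrix $g_0$ is $h$ centered in both arguments. For $a\le b$,
$$g_0(a,b)=(a/n)^2+(1-b/n)^2-\tfrac13+O(1/n).$$
For $(x,y)$ uniform on the triangle $x,y\ge0$, $x+y\le1$, the first three moments of $x^2+y^2$ are $1/3$, $7/45$ and $3/35$. Thus $\psi^{(j)}(0)=\kappa_j+O(1/n)$ for $j=2,3$.

Let $\Lambda=\log L$. By Lemma A.3, $\Lambda(z)-n\psi(z/\sqrt n)$ is analytic and bounded on $|z|\le c\sqrt n$. On a smaller disc, Cauchy's estimates give
$$\Lambda^{(j)}(0)=n^{1-j/2}\big(\kappa_j+O(1/n)\big)\quad(j=2,3),\qquad|\Lambda^{(j)}|\le Cn^{1-j/2}\quad(j=3,4).$$
Also $\Lambda(0)=\Lambda'(0)=0$. Hence $\Lambda''\asymp1$ on a real interval $|s|\le c\sqrt n$, and we define $s(x)$ by $\Lambda'(s(x))=x$.

The law of $X_1$ depends only on $n$. We may therefore apply (A.6) with $m=1$ and independent unobservables, for which $\rho=2/n$. It then holds for $|s|\le c\sqrt n$. Fourier inversion gives
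$$p(y)=\frac{L(s)e^{-sy}}{2\pi}\int\frac{L(s+\mathrm it)}{L(s)}e^{-\mathrm ity}\,dt\le CL(s)e^{-sy}.$$
Take $y=x$ and $s=s(x)$. For $|t|\le n^{1/6}$ the integrand is $e^{-\Lambda''(s)t^2/2}(1+O(|t|^3/\sqrt n))$. The remaining integral is $O(n^{-1/2})$ by (A.6). Thus
$$p(x)=\frac{e^{-\mathcal I(x)}}{\sqrt{2\pi\Lambda''(s(x))}}\big(1+O(n^{-1/2})\big),\qquad\mathcal I(x)=s(x)x-\Lambda(s(x)).$$
Since $\mathcal I'(x)=s(x)$, parts i) and ii) follow after decreasing $c$. Part iii) follows by Taylor expansion, using $\mathcal I''=1/\Lambda''$, $\mathcal I'''=-\Lambda'''/(\Lambda'')^3$ and $\mathcal I^{(4)}=O(1/n)$. ∎

Let $p_J$ be the density of $(X_k)_{k\in J}$, with $p_\emptyset=1$. For $I\subset[K]$ define
$$p_I^\circ(x)=\sum_{J\subset I}(-1)^{|I\setminus J|}p_J(x_J)\prod_{k\in I\setminus J}p(x_k).$$
Let $\gamma_{kl}=\operatorname{Cov}(X_k,X_l)$.

**Lemma A.6.** *Let $n\ge C$, $|I|=m\ge2$, $r_m\ge1$ and $|x|\le cr_m$. Then*
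$$|p_I^\circ(x)|\le\prod_{k\in I}Cm^{50}\sqrt\rho\,(1+|x_k|)\,p(x_k).\tag{A.7}$$
*If $I=\{k,l\}$, then also*
$$|p_I^\circ(x)-\gamma_{kl}\,p'(x_k)p'(x_l)|\le C\rho^{3/2}(1+|x|)^3p(x_k)p(x_l).\tag{A.8}$$

*Proof.* The Laplace transform of $p_I^\circ$ is
$$L_I^\circ(z)=\mathbb E\prod_{k\in I}\big(e^{z_kX_k}-L(z_k)\big),$$
which vanishes when any $z_k=0$. By (A.5), the function $g(z)=L_I^\circ(z)/\prod_k\big(z_kL(z_k)\big)$ is analytic on $|z|\le r_m$. Expanding $L_I^\circ$ into $2^m$ terms and applying the maximum principle in each variable gives
$$|g(z)|\le2^{m+1}r_m^{-m}.\tag{A.9}$$

Take $z=s+\mathrm it$ with $s_k=s(x_k)$, so that $|s|\le r_m/2$. In each term of $L_I^\circ$, apply (A.6) to the factor containing the largest $|t_k|$, and then apply (A.5) at $s$. This gives
$$|L_I^\circ(z)|\le C2^m\exp(-c|t|^{1/3}/m^4)\prod_kL(s_k).\tag{A.10}$$
If $|z|>r_m$, then $|t|\ge r_m/2$. The inequality $e^{-u}\le(3m/u)^{3m}$ bounds the square root of the exponential in (A.10) by $(Cm^{15}/r_m)^m$. If $|z|\le r_m$, use (A.9) and the one-dimensional case of (A.6). In both cases,
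$$|L_I^\circ(z)|\le\prod_kCm^{20}\sqrt\rho\,(1+|z_k|)\,L(s_k)\exp(-c|t_k|^{1/3}/m^5).$$
Now $\int(1+|t|)e^{-c|t|^{1/3}/m^5}dt\le Cm^{30}$. Fourier inversion and Lemma A.5-i) give (A.7).

For $m=2$ we have $g(0)=\gamma_{kl}$. By (A.9) and the Schwarz lemma, $|g(z)-\gamma_{kl}|\le16|z|/r_2^3$ for $|z|\le r_2$. For $|z|>r_2$, use (A.10) and $|\gamma_{kl}|\le8/r_2^2$. In both cases,
$$|L_I^\circ(z)-\gamma_{kl}z_kz_lL(z_k)L(z_l)|\le C(|z|/r_2)^3L(s_k)L(s_l)e^{-c|t|^{1/3}}.$$
The transform of $p'$ is $-zL(z)$, so inversion gives (A.8). ∎

### A.4 Proof of Theorem 3.1

Put $\delta=\rho\log K$. We may assume that $\delta$ is below a small absolute constant, and then $n\ge c/\delta$ is large. Set
$$x_*=C_0\sqrt{\log(K/\delta)},\qquad m_*=\lceil6\log(1/\delta)\rceil.$$
We have $\rho x_*^2\le CC_0^2\,\delta\log(1/\delta)$. For fixed $C_0$ and small $\delta$, Lemmas A.5 and A.6 therefore apply whenever $|x|\le x_*$ and $m\le m_*$. By Lemma A.5-i) and ii), we can fix $C_0$ so that
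$$K\Pr(|X_1|>x_*)+K\Pr(|G_1|>x_*)+K\sup_{|x|\ge x_*}p(x)\le\delta^2.\tag{A.11}$$

**Lemma A.7.** *Let $D_k\subset[-x_*,x_*]$ be Borel sets. Put $q_k=\Pr(X_k\in D_k)$ and $w_I=\mathbb E\prod_{k\in I}(1\{X_k\in D_k\}-q_k)$. If $Q=\sum_kq_k\le\log(1/\delta)+1$, then*
$$\Pr(X_k\notin D_k\ \forall k)=\prod_k(1-q_k)+\sum_{|I|=2}w_I\prod_{k\notin I}(1-q_k)+O(\delta^{4/3}),$$
*and the sum over pairs is $O(\delta)$.*

*Proof.* Splitting at a large multiple of $\sqrt{\log K}$ and using Lemma A.5-i) gives
$$\int_{D_k}(1+|x|)p(x)\,dx\le Cq_k\sqrt{\log K}+C/K.$$
Let $\Sigma_m=\sum_{|I|=m}|w_I|$, so $\Sigma_0=1$ and $\Sigma_1=0$. Since $w_I$ is the integral of $p_I^\circ$ over $\prod_{k\in I}D_k$, (A.7) gives
$$\Sigma_m\le\big(Cm^{50}(1+Q)\sqrt\delta\big)^m\le\delta^{0.45m}\qquad(2\le m\le m_*).\tag{A.12}$$

Let $a_J=\Pr(X_k\in D_k\ \forall k\in J)=\sum_{I\subset J}w_I\prod_{k\in J\setminus I}q_k$. By Bonferroni's inequalities, the probability in the lemma equals $\sum_{|J|<m_*}(-1)^{|J|}a_J$ with error at most $\sum_{|J|=m_*}a_J$.

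In the truncated sum, the coefficient of $(-1)^{|I|}w_I$ is the inclusion–exclusion series for $\prod_{k\notin I}(1-q_k)$, stopped before order $j=m_*-|I|$. It differs from that product by at most $Q^j/j!$. The probability thus equals
$$\sum_{|I|<m_*}(-1)^{|I|}w_I\prod_{k\notin I}(1-q_k)$$
with error at most
$$2\sum_{m=0}^{m_*}\Sigma_m\frac{Q^{m_*-m}}{(m_*-m)!}\le2(m_*+1)e^{eQ-m_*}\le\delta^2.$$
Here we used $\Sigma_m\le e^{-m}$ and $Q^j/j!\le e^{eQ-j}$. By (A.12), the terms with $|I|\ge3$ sum to $O(\delta^{4/3})$. The terms with $|I|=2$ are bounded by $C(1+Q)^2e^{2-Q}\delta\le C\delta$. ∎

**Lemma A.8.** *We have $d(T^*,X^*)\le C\delta^{6/5}$ and $|\Delta_n-d(X,X^*)|\le C\delta^{6/5}$.*

*Proof.* By Lemma A.5-ii) and (A.11), for every $x$,
$$p(x)\le Cx_*\min\{\Pr(X_1\le x),\Pr(X_1\ge x)\}+1/K.$$
For a rectangle with endpoints $a_k\le b_k$ and for $u\in\mathbb R$, let $A^u=\prod_k[a_k-u,b_k+u]$. When $A^u$ is nonempty, let $Q(u)$ be the sum of the probabilities that the coordinates miss their intervals. Then
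$$\frac{d}{du}\Pr(X^*\in A^u)\le\big(Cx_*Q(u)+2\big)e^{1-Q(u)}\le Cx_*.$$

Put $\eta=2n^{-5/4}x_*$. If $\Pr(|Y-Y'|\ge\eta)\le\delta^2$, comparison with $A^{\pm\eta}$ gives
$$|d(Y,X^*)-d(Y',X^*)|\le C\eta x_*+\delta^2.$$
By (A.1), $\eta x_*\le C\rho^{5/4}x_*^2\le C\delta^{6/5}$. By (A.11), we may take $(Y,Y')$ to be $(T,X)$ or the similarly coupled pair $(T^*,X^*)$. The triangle inequality finishes the proof, since $\Delta_n=d(T,T^*)$. ∎

*Proof of Theorem 3.1.* Given a rectangle $\prod_kA_k$, put $D_k=[-x_*,x_*]\setminus A_k$. By (A.11), replacing membership in the rectangle by avoidance of all $D_k$ changes the probabilities for $X$ and $X^*$ by at most $\delta^2$.

If $Q\le\log(1/\delta)+1$, the two avoidance probabilities differ by at most $C\delta$, by Lemma A.7. Otherwise, replace some $D_k$ by the empty set until $\log(1/\delta)\le Q\le\log(1/\delta)+1$. This can only increase both probabilities. Afterwards the probability for $X^*$ is at most $\delta$, and that for $X$ is at most $C\delta$ by Lemma A.7. Hence $d(X,X^*)\le C\delta$, and Lemma A.8 gives the theorem. ∎

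### A.5 Proof of Theorem 3.2

*Step 1: the covariance.* With one instrument, all $S_k$ use the same uniform permutation of ranks. Let $v_j$ be the expected product of the $h$-values of two edges that share $j$ vertices. Passing to independent uniforms gives $v_2\to1/18$, $v_1\to1/180$ and $v_0\to0$.

Let $N=|E_k\cap E_l|$, and let $N'$ be the number of common end vertices of the two paths. Summing products of degrees shows that $4n-8+N'-2N$ pairs in $E_k\times E_l$ share exactly one vertex. Therefore
$$\mathbb E(S_kS_l\mid E_k,E_l)=N(v_2-2v_1+v_0)+N'(v_1-v_0)+a_n,$$
where $a_n$ depends only on $n$. For independent $W_k,W_l$ the covariance is zero, $\mathbb EN=2(n-1)/n$ and $\mathbb EN'=4/n$. This identifies $a_n$ and gives
$$n\gamma_{kl}=(n-1)\Big(\rho-\frac2n\Big)\Big(\frac2{45}+o(1)\Big)+\Big(\mathbb EN'-\frac4n\Big)\Big(\frac1{180}+o(1)\Big).$$
The $o(1)$ terms depend only on $n$. Hence $\gamma_{kl}\ge c_\varepsilon\rho$ for $n\ge n_\varepsilon$.

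*Step 2: small $\delta$.* Write the lower bound in Lemma A.5-i) as $p(x)\ge c_3e^{-Cx^2}$. By continuity and (A.11), there is $b\in(0,x_*)$ with
$$p(b)=c_3\sqrt{\log K}/K.$$
Then $e^{-Cb^2}\le K^{-1/2}$, so $b\ge c\sqrt{\log K}$.

Take $D_k=(b,x_*]$ for all $k$. Lemma A.5 gives $q_k\le Cp(b)/b\le C/K$ and $q_k\le1-c$. Thus $Q\le C$ and $\prod_k(1-q_k)\ge c$. Integrating (A.8) gives
$$w_{\{k,l\}}=\gamma_{kl}\big(p(b)-p(x_*)\big)^2+O(\rho^{3/2}x_*^3/K^2).$$
Here $p(x_*)\le\delta^2/K$ and $\rho^{3/2}x_*^3=O(\delta^{4/3})$. Lemmas A.7 and A.8 now give $\Delta_n\ge c_\varepsilon\delta-C\delta^{6/5}$. This proves the theorem when $\delta\le\delta_\varepsilon$, for some $\delta_\varepsilon>0$.

*Step 3: $\delta>\delta_\varepsilon$.* If $\rho\log2\le\delta_\varepsilon$, let $K'$ be the largest integer with $\rho\log K'\le\delta_\varepsilon$. Then $2\le K'<K$ and $\rho\log K'\ge\delta_\varepsilon/2$. Apply Step 2 to the first $K'$ coordinates.

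If $\rho\log2>\delta_\varepsilon$, then $\gamma_{12}\ge c_\varepsilon$ by Step 1. Since $L(\pm1)\le C$, we have $\mathbb ET_1^4\le C$. Hoeffding's covariance identity and Markov's inequality give
$$\gamma_{12}=\iint\operatorname{Cov}\big(1\{T_1\le x\},1\{T_2\le y\}\big)\,dx\,dy\le\iint\min\Big\{\Delta_n,\frac{C}{\max(|x|,|y|)^4}\Big\}\,dx\,dy\le C\sqrt{\Delta_n}.$$
In either case $\Delta_n\ge c_\varepsilon$. ∎

### A.6 Proofs of Corollaries 3.1 and 4.1

We may assume that $\delta$ is small. Theorem 3.1 and Lemma A.8 give $d(T,X^*)\le C\delta$, so it suffices to study $X^*$.

*Proof of Corollary 3.1.* For i), we may assume that $\beta=(\log^3K/n)^{1/2}$ is small. By Lemma A.5,
$$|p(x)-\varphi(x)|\le Cn^{-1/2}(1+|x|^3)\varphi(x)\qquad(|x|\le n^{1/6}).$$
Outside this interval, both densities have mass at most $Ce^{-cn^{1/3}}\le C\beta/K$.

Let $q_k$ and $q_k'$ be the probabilities of missing the $k$-th side of a rectangle under $p$ and $\varphi$. Splitting at a large multiple of $\sqrt{\log K}$ gives $|q_k-q_k'|\le C\beta(q_k'+1/K)$. With $Q'=\sum_kq_k'$, telescoping gives
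$$\Big|\prod_k(1-q_k)-\prod_k(1-q_k')\Big|\le C\beta(Q'+1)e^{2-Q'/2}\le C\beta.$$

For ii), the case $\zeta=0$ follows from i). Otherwise $K\to\infty$, and by Proposition 2.1-i),
$$b=\sqrt{\nu_n}\,z_{(1-\alpha)^{1/K}}\sim\sqrt{2\kappa_2\log K}=o(\sqrt n).$$
By Lemma A.5-iii), uniformly on $[b,b+1]$,
$$\log\frac p\varphi\to\frac{\kappa_3}6\Big(\frac2{\kappa_2}\Big)^{3/2}\sqrt\zeta=\frac{2\sqrt{5\zeta}}{21}.$$
Also $K\int_b^{b+1}\varphi\to-\log(1-\alpha)$. If $\zeta<\infty$, Lemma A.5 gives $K\Pr(X_1>b+1)\le CKp(b+1)\to0$. Hence, including the case $\zeta=\infty$,
$$K\Pr(X_1>b)\to-\log(1-\alpha)\exp(2\sqrt{5\zeta}/21).$$
Thus $\Pr(X_1\le b)^K$ has the stated limit. ∎

*Proof of Corollary 4.1.* The coverage is $\Pr(\max_k\xi_n^{(k)}\le c_{n,K})$. By Theorem 3.1, it is within $C\delta$ of $F_n(c_{n,K})^K$. By the definition of the quantile,
$$F_n(c_{n,K}-)^K\le1-\alpha\le F_n(c_{n,K})^K.$$
The outer terms are the probabilities of an open orthant and its closure under $T^*$. These sets have equal probability under $X^*$, so the outer terms differ by at most $2d(T^*,X^*)\le C\delta$. ∎
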